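# Sharp Limits of Phase Retrieval with Constant-Step Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study mirror descent with the quartic kernel for recovering a real vector $\bar x\in\mathbb R^n$ from $m$ intensities $|A\bar x|^2$. For every sensing matrix $A$ and every signal with $\|\bar x\|\le1$, we prove that the iterates converge from all initializers if and only if the constant step-size is at most $\gamma^\star=2m/\|A\|_{2\to4}^4$. Above this value an open set of initializers diverges, whatever the signal. The critical step is two to three times the largest step given by the usual relative smoothness rule. For Gaussian measurements we show that $\gamma^\star\sim2m/(3m+n^2)$. Hence, for $\|\bar x\|\le1$ and step-size $1/3$, recovery from almost all initializers has a sharp threshold at $m=n^2/3$. This disproves the guarantee stated by Godeme et al. for $m\gtrsim n\log^3n$ and identifies the correct sample size. For $P=o(n)$ Coded Diffraction Patterns (CDP), we obtain $\gamma^\star\sim2P/n$. An explicit example shows that the convergence result needs some bound on $\|\bar x\|$.

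## 1 Introduction

### 1.1 Problem statement and motivations

Let $a_1,\dots,a_m\in\mathbb C^n$ be sensing vectors, not all zero. We wish to find $\bar x\in\mathbb R^n$, up to its sign, from the data $y[r]=|a_r^*\bar x|^2$. Set
$$
f(x)=\frac1{4m}\sum_{r=1}^m\big(|a_r^*x|^2-y[r]\big)^2,\qquad \psi(x)=\frac14\|x\|^4+\frac12\|x\|^2 .
$$
Mirror descent with constant step-size $\gamma>0$ is the iteration
$$
x_{k+1}=F(x_k),\qquad F=(\nabla\psi)^{-1}\circ(\nabla\psi-\gamma\nabla f).\tag{MD}
$$

Ordinary gradient descent on $f$ diverges from some distant initializers, however small its constant step. The attraction of (MD) is that one step-size can serve all initializers. Godeme, Fadili, Buet, Zerrad, Lequime and Amra [10, Theorem 3.2(i)] state that this step can even be dimension-independent. With $m\gtrsim n\log^3n$ Gaussian measurements and $\gamma$ slightly below $1/3$, they assert recovery from almost every initializer, at a dimension-independent local rate. We determine how large the step, and how small the number of measurements, can be in such a statement.

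### 1.2 Prior work

**Step-sizes under relative smoothness.** If $L\psi-f$ is convex, bounded sequences generated by (MD) converge for $\gamma<1/L$ [4], and almost all of them avoid strict saddles [10, Theorem 2.11]. For convex objectives, Bauschke, Bolte and Teboulle [3] allow steps up to $(1+\alpha)/L$, where $\alpha\in[0,1]$ measures the symmetry of the Bregman divergence. These are sufficient conditions, and none of them goes beyond $2/L$. Large steps of ordinary gradient descent have been analyzed for scalar and other special quartic models [8, 13].

**Random measurements.** The benign landscape of Gaussian phase retrieval is established in [18, 6]. Gradient descent with large steps succeeds from a spectral or a Gaussian initializer, because its iterates remain weakly correlated with each sensing vector [16, 9]. These results concern particular initializers. It is well known that the curvature of $f$ is much larger at points aligned with a sensing vector; see for instance [16, Section 2]. Barak et al. [2] estimated the $2\to4$ norm of a random matrix up to constant factors and identified the scale $m\asymp n^2$.

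### 1.3 Contributions and relation to prior work

In the deterministic case, we find the exact set of globally convergent step-sizes of each instance with $\|\bar x\|\le1$ (Theorem 2.3). It is the interval $]0,\gamma^\star]$, endpoint included. To our knowledge, no such characterization was available. If $L_\star$ is the best relative smoothness constant, $\gamma^\star$ can be as large as $3/L_\star$, so the descent lemma cannot prove the result. We use two Lyapunov functions instead: the norm far from the solutions, and the objective afterwards.

For Gaussian measurements, we compute $\gamma^\star$ with its leading constant (Theorem 3.1). For a fixed step $\gamma<2/3$ and $0<\|\bar x\|\le1$, recovery from almost all initializers has the sharp threshold
$$
m=\frac{\gamma}{2-3\gamma}\,n^2 .
$$
Thus [10, Theorem 3.2(i)] is false as stated. On the other hand, when $m\gg n^2$ its step can be doubled, and no more.

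For the CDP model, we compute $\gamma^\star$ for $P=o(n)$ masks (Theorem 3.3). In this range, the uniform Hessian bound left open in [10] cannot hold. Finally, no choice of $m=o(n^2)$ sensing vectors gives (MD) both global convergence and a dimension-independent local rate for all unit signals (Corollary 2.5).

### 1.4 Paper organization

Section 2 contains the deterministic results, and Section 3 applies them to the two random models. Section 4 gives the example on the signal norm. The remaining proofs are in the appendices.

## 2 Deterministic Phase Retrieval

**Notations.** The matrix $A$ has rows $a_r^*$. Put $A_r=\operatorname{Re}(a_ra_r^*)\succeq0$, so that $|a_r^*x|^2=x^\top A_rx$ for real $x$. On $\mathbb R^m$ we use $\langle z,z'\rangle_{\rm av}=\frac1m\sum_rz[r]z'[r]$ and its norm $\|\cdot\|_{\rm av}$. Let
$$
T(x)=\frac1m\sum_r|a_r^*x|^4,\qquad Y=\frac1m\sum_ry[r]A_r .
$$
Then $f(x)=\frac14T(x)-\frac12x^\top Yx+f(0)$. The Bregman divergence of $\phi$ is $D_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$. A strict saddle is a critical point at which $\nabla^2f$ has a negative eigenvalue.

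### 2.1 The critical step-size

**Definition 2.1 (Critical step-size).** We set
$$
\Lambda=\max_{x\in\mathbb R^n,\ \|x\|=1}T(x)=\frac1m\|A\|_{2\to4}^4,\qquad \gamma^\star=\frac2\Lambda .
$$

Let $L_\star$ be the least $L$ for which $L\psi-f$ is convex. The following comparison is proved in Appendix A.1.

**Proposition 2.2.** For all nonnegative data $y$, we have $\Lambda\le L_\star\le\frac32\Lambda$. Equivalently, $2/L_\star\le\gamma^\star\le3/L_\star$.

### 2.2 Exact convergence guarantees

We allow arbitrary nonnegative data, possibly noisy, and consider the normalization
$$
\|y\|_{\rm av}^2\le\Lambda.\tag{H}
$$
For noiseless data, $\|y\|_{\rm av}^2=T(\bar x)\le\Lambda\|\bar x\|^4$. Hence (H) holds whenever $\|\bar x\|\le1$.

**Theorem 2.3.** Let $y\in\mathbb R_+^m$, and let $(x_k)$ be generated by (MD).

1. Suppose that $\gamma\le\gamma^\star$ and (H) holds, or that $\gamma\le\gamma^\star/2$. Then, for every $x_0$, the sequence $(x_k)$ converges to a critical point of $f$. For Lebesgue almost every $x_0$, the limit is not a strict saddle.
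2. Suppose that $\gamma>\gamma^\star$. Then there is a nonempty open set of initializers for which $\|x_k\|\to\infty$ geometrically.

The proof is in Appendices A.2–A.4.

**Remark 2.4.**

- Under (H), the threshold does not depend on the signal or on the noise. The matrix $A$ need not be injective, and boundedness of the iterates is not assumed.
- Condition (H) can always be enforced by dividing $y$ by a constant. This rescales the signal and leaves $\gamma^\star$ unchanged.
- The proof of claim 2 applies to every $y\in\mathbb R^m$.

For noiseless data, we call the spectral radius of $DF(\bar x)$ the *local rate*. Limiting the step also limits this rate.

**Corollary 2.5.** For any sensing vectors and any $\gamma\le\gamma^\star$, there is a unit signal whose local rate is at least $1-4m/n^2$.

*Proof.* For $\|\bar x\|=1$ we have $DF(\bar x)=I-\gamma G^{-1}H$, where
$$
G=\nabla^2\psi(\bar x)\succeq2I,\qquad H=\frac2m\sum_rA_r\bar x\bar x^\top A_r\succeq0 .
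$$
Each $A_r$ has rank at most two, and $\|A_r\|^2\le m\Lambda$. For $\bar x$ uniform on the sphere, it follows that
$$
\mathbb E\operatorname{tr}H=\frac2{mn}\sum_r\|A_r\|_F^2\le\frac{4m\Lambda}n .
$$
The spectral radius is at least $\frac1n\operatorname{tr}DF(\bar x)\ge1-\frac\gamma{2n}\operatorname{tr}H$. The expectation of the right side is at least $1-4m/n^2$. ∎

## 3 Random Phase Retrieval

### 3.1 Framework

We use the two models of [10].

1. **Gaussian model.** The $a_r$ are independent with law $\mathcal N(0,I_n)$.
2. **CDP model.** Here $m=nP$, and the measurements of $x$ are
$$
\Big|\sum_{\ell=0}^{n-1}d_p[\ell]\,x[\ell]\,e^{-2\pi\mathrm i j\ell/n}\Big|^2,\qquad 0\le j<n,\quad 1\le p\le P .
$$
The $d_p[\ell]$ are independent copies of a fixed real variable $d$ with $\mathbb Ed=0$, $\mathbb Ed^2=1$ and $|d|\le M$.

The signal is deterministic and the data are noiseless. We let $n\to\infty$, and $m$, $P$, $\bar x$ and $\gamma$ may depend on $n$. The abbreviation w.h.p. means with probability tending to one. Random $o(1)$ terms tend to zero in probability.

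### 3.2 Gaussian measurements

**Theorem 3.1.** Let $\bar\gamma=2m/(3m+n^2)$. In the Gaussian model, $\gamma^\star=(1+o(1))\bar\gamma$. Moreover, for each fixed $\varepsilon\in\,]0,1[$ the following hold w.h.p.

1. Suppose that $\gamma\le(1-\varepsilon)\bar\gamma$, $0<\|\bar x\|\le1$ and $m/(n\log n)\to\infty$. Then (MD) converges to $\bar x$ or $-\bar x$ from almost every initializer. If $\|\bar x\|=1$, the local rate is $1-(1+o(1))\gamma$.
2. Suppose that $\gamma\ge(1+\varepsilon)\bar\gamma$. Then, for every signal, (MD) diverges from a nonempty open set of initializers.
3. Suppose that $\gamma$ is fixed, $\|\bar x\|$ is bounded and $m=o(n^2)$. Then every ball $B(z,\varepsilon)$ with $\|z\|\le1/\varepsilon$ contains a nonempty open set of divergent initializers.

We comment on the statement before proving it.

**Remark 3.2.**

- For $\|\bar x\|=1$, the step in [10] is $(1-\kappa)/(3+\varrho)$, with constants $\kappa,\varrho\in\,]0,1[$. Its threshold is $m=\frac{1-\kappa}{3+3\kappa+2\varrho}\,n^2$.
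- The error in [10] lies in Lemma B.2 there. Rotational invariance gives concentration at each fixed $x$, but the lemma asserts it for all $x$ simultaneously. Since divergence holds for arbitrary data, the noisy version [11, Theorem 4.1(i)] is affected as well.
- Claim 3 shows that the divergent initializers need not be far away. They occur in every fixed neighborhood of the signal.
- The divergent set depends on the sensing vectors and may have very small measure. We do not claim that a spectral or a typical Gaussian initializer fails. In particular, there is no conflict with [9, 16] or with the experiments in [10].
- When $m=o(n^2)$, Lemma B.1 and Proposition 2.2 give $\gamma^\star L_\star\to3$. Gaussian measurements therefore attain the extreme case of Proposition 2.2.

*Proof.* The estimate of $\gamma^\star$ is Lemma B.1. Together with Theorem 2.3, it gives claim 2.

For claim 1, Theorem 2.3 shows that almost every orbit converges to a critical point that is not a strict saddle. By Lemma B.2, this point is $\pm\bar x$. If $\|\bar x\|=1$, then
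$$
DF(\bar x)=I-\gamma(I+\bar x\bar x^\top)^{-1}Y .
$$
By (B.1), the extreme eigenvalues of $(I+\bar x\bar x^\top)^{-1}Y$ are $1+o(1)$ and $\frac32+o(1)$. Since $\gamma\le\frac23(1-\varepsilon)$, the rate follows.

For claim 3, we have $\Lambda\to\infty$, while $\mathbb E\|y\|_{\rm av}^2=3\|\bar x\|^4$ is bounded. Thus Lemma A.5 applies. ∎

### 3.3 CDP measurements

**Theorem 3.3.** Consider the CDP model with $1\le P=o(n)$ and $\|\bar x\|$ bounded. Then $\gamma^\star=(2+o(1))P/n$. For each fixed $\varepsilon\in\,]0,1[$ the following hold w.h.p.

1. If $\gamma\le(2-\varepsilon)P/n$, every orbit converges to a critical point. For almost every initializer, the limit is not a strict saddle.
2. If $\gamma\ge(2+\varepsilon)P/n$, a nonempty open set of initializers diverges. If $\gamma$ is fixed, every ball $B(z,\varepsilon)$ with $\|z\|\le1/\varepsilon$ contains such a set.

**Remark 3.4.**

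- The global CDP guarantee of [10] has the conclusion of claim 1, with a step of order $n^{-2}$. We enlarge this step by a factor of order $nP$. Like that guarantee, claim 1 does not identify the limit with $\pm\bar x$.
- At a unit maximizer $x$ of $T$, we have $x^\top\nabla^2f(x)x\ge3\Lambda-\|y\|_{\rm av}\sqrt\Lambda\sim3n/P$. The expected Hessian is bounded on the unit sphere. Hence uniform concentration of the Hessian fails whenever $P=o(n)$.

*Proof.* Lemma B.3 gives $\Lambda=(1+o(1))n/P\to\infty$. Each $a_r^*\bar x$ is a sum of independent centered terms bounded by $M|\bar x[\ell]|$, so $\mathbb E\|y\|_{\rm av}^2\le3M^4\|\bar x\|^4$. By Markov's inequality, $\|y\|_{\rm av}^2=o(\Lambda)$. In particular, (H) holds w.h.p. Apply Theorem 2.3 and Lemma A.5. ∎

## 4 An Example with a Large Signal

Without any normalization, a step below $\gamma^\star$ can lead to an attracting cycle.

**Proposition 4.1.** In $\mathbb R^3$, take the four sensing vectors $e_1\pm e_2$ and $e_1\pm e_3$, the signal $\bar x=\sqrt{29}\,e_3$, and $\gamma=3/2$. Then $\gamma<\gamma^\star=12/7$, and the points $(\sqrt{13},\pm1,0)$ form an attracting two-cycle of (MD).

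*Proof.* In coordinates $(t_1,t_2,t_3)$,
$$
T=t_1^4+3t_1^2(t_2^2+t_3^2)+\tfrac12(t_2^4+t_3^4),\qquad Y=\tfrac{29}2\operatorname{diag}(1,0,1).
$$
Writing $\tau=t_2^2+t_3^2$, we get $\Lambda=\max_{\tau\in[0,1]}(1+\tau-\frac32\tau^2)=\frac76$.

Let $z=(\sqrt{13},1,0)$ and $\Sigma=\operatorname{diag}(1,-1,1)$. The map $F$ commutes with $\Sigma$. Since $\nabla\psi(z)=15z$ and $\nabla f(z)=20e_2$, we have $F(z)=\Sigma z$. The Jacobian of $\Sigma F$ at its fixed point $z$ is block diagonal. Its blocks are the scalar $\frac12$ and
$$
\begin{pmatrix}41&2\sqrt{13}\\2\sqrt{13}&17\end{pmatrix}^{-1}
\begin{pmatrix}2&-\frac52\sqrt{13}\\ \frac52\sqrt{13}&\frac{29}2\end{pmatrix}.
$$
This matrix has determinant $147/860$ and trace $419/430$. As $|\det|<1$ and $|\operatorname{tr}|<1+\det$, its eigenvalues lie in the open unit disk. The result follows from $F^2=(\Sigma F)^2$. ∎

## Appendix A. Proofs for the Deterministic Case

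Replacing $(a_r,y,\gamma)$ by $(\Lambda^{-1/4}a_r,\Lambda^{-1/2}y,\Lambda\gamma)$ does not change $F$. **In Sections A.1–A.3 we therefore assume that $\Lambda=1$.** Given $x$, we write
$$
s=\|x\|^2,\qquad u[r]=x^\top A_rx,\qquad e=u-y .
$$
Then $f(x)=\frac14\|e\|_{\rm av}^2$, $\nabla f(x)=\frac1m\sum_re[r]A_rx$ and $\|u\|_{\rm av}\le s$.

**Lemma A.1.** For all $x,v\in\mathbb R^n$,
$$
\frac1m\sum_r(x^\top A_rv)^2\le\frac12\big(\|x\|^2\|v\|^2+\langle x,v\rangle^2\big).
$$

*Proof.* We may take $\|x\|=\|v\|=1$. The number $4x^\top A_rv$ is the difference of the nonnegative numbers $(x\pm v)^\top A_r(x\pm v)$. Its square is therefore at most the sum of their squares. After averaging over $r$, this sum is at most
$$
\|x+v\|^4+\|x-v\|^4=8\big(1+\langle x,v\rangle^2\big).\qquad∎
$$

We also use the identity
$$
|z|^4=\frac89\sum_{j=0}^2\big(\operatorname{Re}(e^{\mathrm i\pi j/3}z)\big)^4,\qquad z\in\mathbb C.\tag{A.1}
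$$
It shows that $T$ is also the quartic form of a family of $3m$ real vectors. To prove an inequality in which the sensing vectors enter only through $T$, we may thus assume that they are real.

### A.1 Proof of Proposition 2.2

If $L\psi-f$ is convex, it has an affine minorant. Its quartic part is then nonnegative, which gives $L\ge1$.

Conversely, $\nabla^2f\preceq\frac14\nabla^2T$ because $Y\succeq0$. Taking the sensing vectors real by (A.1), Lemma A.1 gives
$$
\tfrac14v^\top\nabla^2T(x)v=\frac3m\sum_r(x^\top A_rv)^2\le\tfrac32\big(\|x\|^2\|v\|^2+\langle x,v\rangle^2\big)\le\tfrac32v^\top\nabla^2\psi(x)v .\qquad∎
$$

### A.2 Two Lyapunov inequalities

The first lemma describes a region in which the objective decreases for every $\gamma\le2$.

**Lemma A.2 (Decrease of the objective).** Let $x^+=F(x)$, $\Delta=x^+-x$ and
$$
\mu(x)=\min\{\|e\|_{\rm av},\ \|u\|_{\rm av},\ s/2\}.
$$
If $\gamma\le2$, then $f(x^+)\le f(x)-\frac12(1-\mu(x))\|\Delta\|^2$. If $\gamma\le1$, then $f(x^+)\le f(x)-\|\Delta\|^2$.

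*Proof.* Put $\sigma=x+x^+$. Direct expansion gives
$$
S:=\langle\nabla\psi(x^+)-\nabla\psi(x),\Delta\rangle=\|\Delta\|^2+\tfrac14\|\sigma\|^2\|\Delta\|^2+\tfrac14\|\Delta\|^4+\tfrac12\langle\sigma,\Delta\rangle^2
$$
and
$$
D_f(x^+,x)=\frac1{4m}\sum_r(\sigma^\top A_r\Delta)^2+\frac1{2m}\sum_re[r]\,\Delta^\top A_r\Delta .
$$
Apply Lemma A.1 to the first sum. Since $2\langle x,\Delta\rangle=\langle\sigma,\Delta\rangle-\|\Delta\|^2$, we also have $\langle\sigma,\Delta\rangle^2+\|\Delta\|^4\ge2\langle x,\Delta\rangle^2$. Consequently,
$$
D_f(x^+,x)\le\frac S2-\frac12\|\Delta\|^2-\frac14\langle x,\Delta\rangle^2+\frac1{2m}\sum_re[r]\,\Delta^\top A_r\Delta.\tag{A.2}
$$
This inequality holds for any pair of points $x,x^+$. We claim that
$$
D_f(x^+,x)\le\frac S2-\frac12(1-\mu(x))\|\Delta\|^2.\tag{A.3}
$$

Since $e\le u$, the Cauchy–Schwarz inequality bounds the last term of (A.2) by $\frac12\min\{\|e\|_{\rm av},\|u\|_{\rm av}\}\|\Delta\|^2$. This handles the first two entries of $\mu$.

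For the third entry, note that $D_f\le D_{T/4}$. To bound $D_{T/4}$, we may take the sensing vectors real and use (A.2) with $y=0$. Its last term is then
$$
\frac1{2m}\sum_r(x^\top A_r\Delta)^2\le\frac s4\|\Delta\|^2+\frac14\langle x,\Delta\rangle^2,
$$
by Lemma A.1. This proves (A.3).

The update (MD) gives $f(x^+)-f(x)=-S/\gamma+D_f(x^+,x)$, and the first claim follows. For the second, use $\mu(x)\le s/2$ and $S\ge(1+s/2)\|\Delta\|^2$. ∎

Thus $f$ decreases when $\|e\|_{\rm av}<1$ or $s<2$. The next lemma controls the norm on the complementary region. Put $s_*=1.99$ and $\chi(s)=s(1+s)^2$, so that $\chi(s)=\|\nabla\psi(x)\|^2$.

**Lemma A.3 (Decrease of the norm).** Suppose that $\gamma\le2$ and $\|y\|_{\rm av}\le1\le\|e\|_{\rm av}$. Let $\xi=\langle\nabla f(x),x\rangle$ and $s^+=\|F(x)\|^2$. Then $\|u\|_{\rm av}^2\le2\xi$, and:

1. if $s\ge s_*$, then $\chi(s^+)\le\chi(s)-\gamma\min\{1,2(s-s_*)\}\,\xi$;
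2. if $s\le s_*$, then $s^+\le s_*$.

*Proof.* Write $g=\nabla f(x)$ and $\delta=\|e\|_{\rm av}-1\ge0$. We have
$$
\xi=\langle e,u\rangle_{\rm av}\le\|u\|_{\rm av}^2\le s^2,\qquad \|e\|_{\rm av}^2=2\xi-\|u\|_{\rm av}^2+\|y\|_{\rm av}^2 .
$$
It follows that
$$
\|u\|_{\rm av}^2+2\delta\le2\xi,\qquad \|e\|_{\rm av}^2\le\xi+1.\tag{A.4}
$$
This gives the first assertion, and also $\xi\ge0$. We now bound $\|g\|^2$ by a multiple of $\xi$.

*Case $\xi\ge1$.* Here $s\ge1$. Set $v=2g-(\xi/s)x$ and $W=\langle g,v\rangle=2\|g\|^2-\xi^2/s$. A computation gives $\frac12(s\|v\|^2+\langle x,v\rangle^2)=sW$. By Cauchy–Schwarz and Lemma A.1, $W\le\|e\|_{\rm av}\sqrt{sW}$. Hence $W\le s(\xi+1)$, and
$$
2\|g\|^2\le s\xi+s+\frac{\xi^2}s\le2s\xi+\frac\xi s .
$$
The last inequality is equivalent to $(\xi-1)(s-\xi/s)\ge0$. Thus
$$
\|g\|^2\le(s+\tfrac12)\,\xi.\tag{A.5}
$$

*Case $\xi\le1$.* We claim that
$$
\|g\|^2\le(1+s_*)\,\xi.\tag{A.6}
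$$
Let $e_\pm$ be the positive and negative parts of $e$, and put $\xi_\pm=\langle e_\pm,u\rangle_{\rm av}$. Then $\xi=\xi_+-\xi_-$, $e_+\le u$ and $\|e_-\|_{\rm av}\le\|y\|_{\rm av}\le1$. Therefore
$$
\xi_+\le\|u\mathbf 1_{e>0}\|_{\rm av}^2,\qquad \xi_-^2\le\|u\mathbf 1_{e<0}\|_{\rm av}^2 .
$$
Adding these inequalities and using (A.4), we obtain
$$
\xi_-+\xi_-^2+2\delta\le\xi.\tag{A.7}
$$
In particular, $\xi_-\le\xi$ and $\xi_+\le2\xi$.

For a unit vector $v$, let $w[r]=v^\top A_rv$. Then $\|w\|_{\rm av}\le1$ and $|x^\top A_rv|\le\sqrt{u[r]w[r]}$. Apply Cauchy–Schwarz to $\langle g,v\rangle$, first on the two signs of $e$ separately and then on all indices together. This gives
$$
\|g\|\le\sqrt{\xi_+\|e_+\|_{\rm av}}+\sqrt{\xi_-\|e_-\|_{\rm av}},\qquad
\|g\|^2\le(\xi_++\xi_-)\|e\|_{\rm av}.\tag{A.8}
$$

If $\xi\le1/50$, then $\|e_+\|_{\rm av}\le\sqrt{2\xi}\le1/5$. The first bound in (A.8) yields $\|g\|^2\le(1+\sqrt{0.4})^2\xi\le2.7\,\xi$.

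If $1/50\le\xi\le1$, the second bound yields
$$
\|g\|^2\le(\xi+2\xi_-)(1+\delta)\le\xi+2\xi_-+3\delta .
$$
When $\xi_-\le\xi/2$, (A.7) gives $2\xi_-+3\delta\le\frac32\xi+\frac12\xi_-\le\frac74\xi$. Otherwise it gives
$$
2\xi_-+3\delta\le2\xi-2\xi_-^2\le2\xi-\xi^2/2\le1.99\,\xi .
$$
This proves (A.6).

*Conclusion.* Square the identity $\nabla\psi(F(x))=(1+s)x-\gamma g$ and use $\gamma^2\le2\gamma$:
$$
\chi(s^+)\le\chi(s)-2\gamma\big((1+s)\xi-\|g\|^2\big).
$$
By (A.5) and (A.6), the right side is at most $\chi(s)-\gamma\xi$ if $\xi\ge1$, and at most $\chi(s)-2\gamma(s-s_*)\xi$ if $\xi\le1$. Claim 1 follows.

For $s\le s_*$, both cases give $\chi(s^+)\le\chi(s)+4(s_*-s)$. The right side is convex in $s$, and it is at most $\chi(s_*)$ at $s=0$ and at $s=s_*$. Since $\chi$ is increasing, claim 2 follows. ∎

### A.3 Proof of Theorem 2.3, claim 1

**Eventual descent.** We first show that, for some $c>0$ depending on the orbit and all large $k$,
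$$
f(x_{k+1})\le f(x_k)-c\|x_{k+1}-x_k\|^2.\tag{A.9}
$$
For $\gamma\le1$ this is Lemma A.2. Assume now (H) and $\gamma\le2$. By the same lemma, it suffices to prove that $\limsup_k\mu(x_k)<1$.

If $\|e_k\|_{\rm av}<1$ for some $k$, Lemma A.2 and induction show that $\|e_j\|_{\rm av}\le\|e_k\|_{\rm av}$ for all $j\ge k$, and we are done. Otherwise Lemma A.3 applies at every iterate, and there are three possibilities.

- If $s_k\le s_*$ for some $k$, this remains true afterwards. Then $\mu(x_j)\le s_*/2<1$ for $j\ge k$.
- If $s_k>s_*$ for all $k$, then $(s_k)$ is nonincreasing. When its limit is less than $2$, we again use $\mu(x_k)\le s_k/2$.
- When that limit is at least $2$, Lemma A.3 gives $\sum_k\xi_k<\infty$. Hence $\mu(x_k)\le\sqrt{2\xi_k}\to0$.

**Convergence.** By (A.9), the values $f(x_k)$ are bounded, and so is $(Ax_k)$. Let $\Pi$ be the orthogonal projector onto $\{x\in\mathbb R^n:Ax=0\}$. Since $\Pi\nabla f=0$, the vector $(1+s_k)\Pi x_k$ is constant. Thus $(x_k)$ is bounded.

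As $\nabla\psi$ is Lipschitz on bounded sets, $\|\nabla f(x_k)\|\le C\|x_{k+1}-x_k\|$. We now use [1, Theorem 3.2]. For real-analytic $f$, it states that a bounded sequence converges if, for some $c'>0$ and all large $k$,
$$
f(x_k)-f(x_{k+1})\ge c'\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|,
$$
and $f(x_{k+1})=f(x_k)$ implies $x_{k+1}=x_k$. Both conditions follow from (A.9). The limit is a fixed point of $F$, hence a critical point of $f$.

**Avoidance of strict saddles.** We follow the scheme of [15]. Our map $F$ need not be invertible, so, as in [17], we use that preimages of null sets are null. To check this property, note that $F$ is real-analytic and $DF(0)=I+\gamma Y$ is invertible. Thus $F$ is a local diffeomorphism outside the null set $\{\det DF=0\}$.

Let $z$ be a strict saddle and $G=\nabla^2\psi(z)$. The matrix $J=DF(z)=I-\gamma G^{-1}\nabla^2f(z)$ is self-adjoint for the inner product defined by $G$, whose norm we denote by $|\cdot|$. Its spectral radius $\lambda$ exceeds $1$. Let $E^+$ be the sum of its eigenspaces for $\pm\lambda$, and let $E^-$ be the orthogonal complement. On $E^-$, the norm of $J$ is some $\lambda'<\lambda$.

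Choose $\eta>0$ with $\lambda-2\eta>\max\{1,\lambda'+2\eta\}$, and a closed ball $B_z$ around $z$ on which $|DF-J|\le\eta$. Suppose that two points of $B_z$ differ by $v=v^++v^-$, with $v^\pm\in E^\pm$ and $|v^-|\le|v^+|$. Their images then differ by a vector $\tilde v$ with
$$
|\tilde v^+|\ge(\lambda-2\eta)|v^+|\ge(\lambda'+2\eta)|v^+|\ge|\tilde v^-| .
$$
By iteration, two orbits that stay in $B_z$ cannot initially differ by a nonzero vector of $E^+$. The closed set $U_z$ of points whose orbits stay in $B_z$ is therefore null, by Fubini's theorem.

The interiors of countably many balls $B_z$ cover all strict saddles. An initializer whose orbit converges to a strict saddle lies in one of the corresponding null sets $F^{-k}(U_z)$, $k\ge0$. ∎

### A.4 Proof of Theorem 2.3, claim 2

We no longer normalize $\Lambda$. Let $N(x)=(T(x)/\Lambda)^{1/4}$. This is a seminorm with $N\le\|\cdot\|$. Far from the origin, (MD) behaves like a shifted power method for maximizing $N$ on the sphere. The convexity argument below is in the spirit of [5, 14], although the shift has the opposite sign to the one used in [14].

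**Lemma A.4 (Divergence criterion).** Put $\beta=1+\gamma\|Y\|$. Let $\nu\in\,]0,1[$ and $R>0$ satisfy
$$
Q:=\gamma\Lambda\nu^4-1>1,\qquad \Theta:=\frac{RQ-\beta}{1+R}>1 .
$$
If
$$
\|x_0\|^2>R,\qquad \frac{N(x_0)}{\|x_0\|}>\nu+\frac{2\beta}{RQ(1-\Theta^{-2/3})},\tag{A.10}
$$
then $\|x_k\|^2\ge\Theta^{2k/3}R$ for all $k$.

*Proof.* Let $x=\sqrt s\,\omega$ with $\|\omega\|=1$, $s\ge R$ and $N(\omega)\ge\nu$. Set
$$
\tau=T(\omega),\qquad h=\tfrac14\nabla T(\omega),\qquad q=\gamma h-\omega,\qquad c=\langle q,\omega\rangle=\gamma\tau-1 .
$$
Then $\|q\|\ge c\ge Q>1$, and
$$
\gamma\big(\langle h,q\rangle-\tau\|q\|\big)=\|q\|^2+c-(c+1)\|q\|=(\|q\|-1)(\|q\|-c)\ge0 .
$$
Since $N$ is convex and positively homogeneous,
$$
N(q)\ge\langle\nabla N(\omega),q\rangle=\frac{N(\omega)}\tau\langle h,q\rangle\ge N(\omega)\|q\|.\tag{A.11}
$$

The update reads $\nabla\psi(F(x))=-s^{3/2}(q-b)$, where $b=(I+\gamma Y)\omega/s$ has norm at most $\beta/s$. Therefore
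$$
\|\nabla\psi(F(x))\|\ge\sqrt s\,(sQ-\beta)\ge\Theta\|\nabla\psi(x)\| .
$$
As $\chi(\Theta^{2/3}s)\le\Theta^2\chi(s)$, we get $\|F(x)\|^2\ge\Theta^{2/3}s$.

The direction of $-F(x)$ is within distance $2\|b\|/\|q\|$ of $q/\|q\|$. Since $N$ is even and $1$-Lipschitz, (A.11) gives
$$
\frac{N(F(x))}{\|F(x)\|}\ge N(\omega)-\frac{2\beta}{sQ}.
$$
We conclude by induction. The losses in the last inequality sum to at most $2\beta/(RQ(1-\Theta^{-2/3}))$, so (A.10) keeps $N(x_k)/\|x_k\|$ above $\nu$. ∎

If $\gamma\Lambda>2$, choose $\nu<1$ with $\gamma\Lambda\nu^4>2$, and then take $R$ large. Because the maximum of $N$ on the unit sphere is $1$, (A.10) defines a nonempty open set. This proves claim 2. ∎

**Lemma A.5 (Divergent initializers in small balls).** Fix $\gamma>0$ and $\varepsilon\in\,]0,1[$. If $\Lambda$ is sufficiently large and $\|y\|_{\rm av}^2/\Lambda$ is sufficiently small, then every ball $B(z,\varepsilon)$ with $\|z\|\le1/\varepsilon$ contains a nonempty open set of divergent initializers.

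*Proof.* Take a unit vector $v$ with $N(v)=1$. By the triangle inequality, one of the points $x_0=z\pm\frac\varepsilon2v$ satisfies $N(x_0)\ge\varepsilon/2$. For this point, both $\|x_0\|^2$ and $N(x_0)/\|x_0\|$ are at least $\varepsilon^2/4$.

Set $\nu=R=\varepsilon^2/8$. By Cauchy–Schwarz, $\|Y\|\le\|y\|_{\rm av}\sqrt\Lambda$. As $\Lambda\to\infty$ and $\|y\|_{\rm av}^2/\Lambda\to0$, we thus have $Q\to\infty$, $\beta/Q\to0$ and $\Theta\to\infty$. Hence (A.10) holds on a neighborhood of $x_0$. ∎

## Appendix B. Proofs for Random Measurements

### B.1 Gaussian measurements

**Lemma B.1 (The $2\to4$ norm).** For any $m=m(n)\ge1$, we have $\Lambda=(1+o(1))(3+n^2/m)$. If $m\ge2$, then also $L_\star\ge(\frac32-o(1))\,n^2/m$.

*Proof.* Put $V=3m+n^2$.

*Lower bound.* At $x=a_1/\|a_1\|$, the quantity $mT(x)$ is $\|a_1\|^4$ plus the fourth powers of $m-1$ independent standard normal variables. Its mean is $V+2n-3$, and its variance is $O(n^3+m)=o(V^2)$. Thus $m\Lambda\ge(1-o(1))V$.

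*Upper bound.* We use the comparison processes of Gordon [12]. Let $g_0\in\mathbb R$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be standard Gaussian, independent of each other and of $A$. For $\|c\|_{4/3}\le1$ and $\|x\|=1$, set
$$
X_{c,x}=\langle c,Ax\rangle+g_0\|c\|,\qquad X'_{c,x}=\langle c,g\rangle+\|c\|\langle h,x\rangle .
$$
These processes have equal variances, and
$$
\mathbb EX_{c,x}X_{c',x'}-\mathbb EX'_{c,x}X'_{c',x'}=\big(\|c\|\|c'\|-\langle c,c'\rangle\big)\big(1-\langle x,x'\rangle\big)\ge0 .
$$
Jensen's inequality in $g_0$ and Slepian's inequality give
$$
\mathbb E\|A\|_{2\to4}\le\mathbb E\sup X\le\mathbb E\sup X'=\mathbb E\max_{\|w\|\le\|h\|}\|g+w\|_4 .
$$
For $\|w\|\le\|h\|$, expand the fourth power and use $\|g\|_\infty\le\|g\|_8$:
$$
\|g+w\|_4^4\le\|g\|_4^4+4\|g\|_6^3\|h\|+6\|g\|_8^2\|h\|^2+4\|g\|_8\|h\|^3+\|h\|^4 .
$$
The expectation of the right side is at most
$$
3m+C\big(\sqrt{mn}+m^{1/4}n+m^{1/8}n^{3/2}\big)+n^2+2n\le V+C'V^{7/8}.
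$$
Hence $\mathbb E\|A\|_{2\to4}\le(1+o(1))V^{1/4}$. The map $A\mapsto\|A\|_{2\to4}$ is $1$-Lipschitz in the Frobenius norm, so its variance is at most $1$ by the Gaussian Poincaré inequality. This proves the upper bound.

*The constant $L_\star$.* Let $x,v$ be the orthonormal vectors proportional to $a_1/\|a_1\|\pm a_2/\|a_2\|$. Test the inequality $\nabla^2f(tx)\preceq L_\star\nabla^2\psi(tx)$ on $v$, and let $t\to\infty$. We obtain
$$
L_\star\ge\frac3m\sum_r\langle a_r,x\rangle^2\langle a_r,v\rangle^2 .
$$
Each of the terms $r=1,2$ in the sum equals $(1+o(1))n^2/4$. ∎

The next lemma is the real version of a known landscape result [18, 6]. We include a short proof for completeness.

**Lemma B.2 (Critical points).** If $\bar x\ne0$ and $m/(n\log n)\to\infty$, then w.h.p. every critical point of $f$ other than $\pm\bar x$ is a strict saddle.

*Proof.* By scaling, take $\|\bar x\|=1$. We need two estimates. The first is concentration at the fixed vector $\bar x$ [16, Lemma 32], which is the real form of [7, Lemma 7.4]. When $m/(n\log n)\to\infty$, it gives
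$$
\|Y-I-2\bar x\bar x^\top\|=o(1).\tag{B.1}
$$
The second is that, w.h.p.,
$$
\frac1m\sum_r\langle a_r,z\rangle^2\langle a_r,v\rangle^2\ge0.9\,\|z\|^2\|v\|^2\qquad\text{for all }z,v.\tag{B.2}
$$

To prove (B.2), take unit vectors $z,v$ and replace each square by its minimum with a constant $K$. The untruncated product has mean $1+2\langle z,v\rangle^2$. For $K$ large, the truncated product therefore has mean at least $0.98$, uniformly in $z,v$. On the event $\|A\|\le2\sqrt m$, which holds w.h.p., its empirical average is $C_K$-Lipschitz in $(z,v)$. Hoeffding's inequality on a sufficiently fine net of cardinality $e^{O(n)}$ now gives (B.2).

Let $x\ne\pm\bar x$ be critical. By symmetry, assume that $t=\langle x,\bar x\rangle\ge0$, and put $v=x-\bar x$. Then
$$
0=\langle\nabla f(x),v\rangle=\frac1m\sum_r\langle a_r,v\rangle^2\langle a_r,x+\bar x/2\rangle^2-\frac14v^\top Yv .
$$
By (B.1) and (B.2), $0.9(\|x\|^2+t+\frac14)\le\frac34+o(1)$, so $\|x\|^2+t\le0.6$. Since $t^2\le\|x\|^2$, we get $t<\frac12$, and thus $\|x\|^2+2t^2\le0.6$. Finally,
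$$
\bar x^\top\nabla^2f(x)\bar x=3x^\top Yx-\bar x^\top Y\bar x\le1.8-3+o(1)<0 .\qquad∎
$$

### B.2 CDP measurements

**Lemma B.3 (The $2\to4$ norm).** If $1\le P=o(n)$, then $\Lambda=(1+o(1))\,n/P$.

*Proof.* At $x=d_1/\|d_1\|$, the zero frequency of the first mask alone gives
$$
T(x)\ge\frac{\|d_1\|^4}{nP}=(1+o(1))\frac nP .
$$

For the upper bound, let $\|x\|=1$ and take indices modulo $n$. Define $z_k[\ell]=x[\ell]x[\ell+k]$, and let $B_k$ be the $P\times n$ matrix with entries $d_p[\ell]d_p[\ell+k]$. Parseval's identity for the autocorrelations gives
$$
T(x)=\frac1P\sum_{k=0}^{n-1}\|B_kz_k\|^2,\qquad \sum_k\|z_k\|^2=1 .
$$
At most two indices satisfy $2k\equiv0$. Each contributes at most $M^4$ to $T(x)$, because $\|z_k\|_1\le1$.

For every other $k$, the pairs $\{\ell,\ell+k\}$ are the edges of disjoint cycles of length at least three. Partition them into three matchings, of sizes $n_1,n_2,n_3$. The columns of $B_k$ indexed by one matching form a $P\times n_i$ matrix with independent, centered, unit-variance entries bounded by $M^2$. By [19, Theorem 4.6.1], its norm is at most $\sqrt{n_i}+C_M(\sqrt P+t)$ with probability at least $1-2e^{-t^2}$.

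Take $t=\sqrt{2\log n}$, apply a union bound, and add the squared norms of the three blocks. With probability at least $1-6/n$, all these matrices satisfy $\|B_k\|\le\sqrt n+C_M'\sqrt{P+\log n}$. Hence
$$
\Lambda\le2M^4+\frac{\big(\sqrt n+C_M'\sqrt{P+\log n}\big)^2}{P}=(1+o(1))\frac nP .\qquad∎
$$

## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
2. B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
3. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.
4. J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28, 2018.
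5. D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.* 9, 1974.
6. J.-F. Cai, M. Huang, D. Li, Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. *Inverse Problems* 39, 2023.
7. E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inform. Theory* 61, 2015.
8. X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. *Trans. Mach. Learn. Res.*, 2024.
9. Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176, 2019.
10. J.-J. Godeme, J. Fadili, X. Buet, M. Zerrad, M. Lequime, C. Amra. Provable phase retrieval with mirror descent. arXiv:2210.09248.
11. J.-J. Godeme, J. Fadili, C. Amra, M. Zerrad. Stable phase retrieval with mirror descent. arXiv:2405.10754.
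12. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
13. T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993.
14. T. Kolda, J. Mayo. Shifted power method for computing tensor eigenpairs. *SIAM J. Matrix Anal. Appl.* 32, 2011.
15. J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.
16. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.
17. A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
18. J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. *Found. Comput. Math.* 18, 2018.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
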